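\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\begin{document}
\title{Distance Plus Contention:\\Radio Multicasting with Known Topology and Unknown Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multipoint-to-multipoint multicasting, $k$ participants at pairwise distance at most $d$ exchange their records through an $n$-vertex undirected radio network. We assume that the topology is known but the participants are not, that packets have unbounded size, and that every vertex may transmit from the first slot. There is no collision detection. We give a deterministic protocol that completes in $O(d+k\log(2n/k)+\log^{22}n)$ slots, and a randomized protocol that completes in $O(d+k+\log^{22}n)$ slots with probability at least $1-1/n$. Neither protocol needs $d$ or $k$, and neither bound depends on the degree. The randomized bound is worst-case optimal when $d+k\ge\log^{22}n$. We then reduce the deterministic problem to a single hop. If the center of an $n$-vertex star can collect $j$ records in $\rho j$ slots for every $j$ in a polylogarithmic window around $k$, then every network admits multicasting in $O(d+\rho k+\log^{22}n)$ slots. For $d+k\ge\log^{22}n$, the deterministic complexity is therefore of the order of $d$ plus the complexity of the star, provided that the star's cost per record varies by at most a constant factor across that window. Our schedules are shown to exist; we do not claim efficient preprocessing.
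\end{abstract}

\section{Introduction}
Multipoint-to-multipoint (M2M) multicasting asks $k$ participants in an $n$-vertex radio network to learn each other's records. The participants are within $d$ hops of one another. Every vertex knows the network, but knows only about itself whether it participates.

Two costs cannot be avoided. On a path, a record has to travel $d$ hops. On a star, the center has to separate $k$ senders that it cannot name in advance. The question is whether a general network makes these costs interact. It could do so because distant participants have no common meeting point, and because conflicts can recur along a route while feedback is slow. We show that the costs add, up to a polylogarithmic term and, for deterministic protocols, a regularity condition on the cost of the star.

\subsection{Multicasting with unknown participants}
G\k{a}sieniec, Kranakis, Pelc and Xin~\cite{GKPX06} study this problem and solve it deterministically in $O(d\log^2n+k\polylog n)$ slots. Xin, Manne, Zhang and Wang~\cite{XMW12} obtain $O(d\log^2n+k\log^3n/\log k)$ in general graphs and $O(d+k)$ in unit disk graphs. Chlebus, Kowalski and Radzik~\cite{CKR09} show that $O(d+k)$ slots suffice when the participants are known. For unknown participants they give a randomized $O((d+k+\log^2n)\log k)$ bound with high probability and a deterministic $\Omega(d+k\log n/\log k)$ lower bound.

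Our starting point is the recent paper of Xin~\cite{Xin26}. It proves the bound $\Delta^2d+1$ for maximum degree $\Delta$. It also observes that cluster covers with constant stretch and a constant number of classes, together with a suitable local protocol, would give $O(d+k\log^2n/\log k)$. It makes no existence claim for such covers, and graphs of large girth and chromatic number do not have them. A bound of this form in every graph therefore needs a different structure.

\subsection{Conflict resolution, broadcasting, and spanners}
On a single channel, Koml\'os and Greenberg~\cite{KG85} resolve a conflict among $k$ of $n$ stations in $O(k\log(2n/k))$ slots. Greenberg and Winograd~\cite{GW85} prove an $\Omega(k\log n/\log k)$ lower bound for adaptive protocols with collision detection. A preprint of Vaya~\cite{Vaya13} claims a stronger lower bound; nothing here depends on it. Ghaffari and Haeupler~\cite{GH13} gather $k$ messages at a given root by randomized, pipelined waves. Lemma~\ref{lem:lanes} drives such waves by an arbitrary conflict-resolution sequence.

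A known source can broadcast in $O(D+\log^2n)$ slots in a known network of diameter $D$~\cite{GPX07,KP07}. Those schedules depend on the source, so competing sources cannot simply run them together. In unknown networks, Czumaj and Davies~\cite{CD21} elect a leader with high probability in $O(D\log n/\log D+\polylog n)$ slots.

Spanners with constant stretch and a small additive error are constructed by Elkin and Peleg~\cite{EP04} and Pettie~\cite{Pet09}. Censor-Hillel et al.~\cite{CHKM12} use them to make a polylogarithmic overhead additive in the gossip model. Section~\ref{sec:highways} adapts their doubly exponential growth argument to bound the interference near every edge, which a bound on the number of edges does not do. We schedule the resulting paths by the random delays of Leighton, Maggs and Rao~\cite{LMR94}.

\subsection{Contributions and organization}
Table~\ref{tab:bounds} lists the results. All of them assume known undirected topology, unbounded packets, and spontaneous transmissions.

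Theorem~\ref{thm:main} removes the logarithmic factors from $d$. It also lowers the dependence on $k$ to the Koml\'os--Greenberg bound, or to $O(k)$ with randomization. For $d+k\ge\log^{22}n$, it gives the conditional bound of~\cite{Xin26}, and a better one, in every graph.

Theorem~\ref{thm:transfer} goes further and transfers \emph{adaptive} single-hop protocols to arbitrary networks. Such a protocol may need feedback after every slot, which a distant root cannot supply. We show that polylogarithmically many receivers account for all heavy contention and that they can be found deterministically. Each then runs the single-hop protocol on its own neighborhood.

Two restrictions should be kept in view. The exponent $22$ is not optimized, and earlier protocols can be faster when $d$ and $k$ are below the additive term. Also, we do not determine the deterministic complexity of the star. Our deterministic upper and lower bounds match under the condition stated in Corollary~\ref{cor:tight}.

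Section~\ref{sec:local} develops local tools and gathering. Sections~\ref{sec:highways} and~\ref{sec:flood} construct and schedule the paths used to agree on a root. Section~\ref{sec:star} gives the reduction to a star.

\begin{table}[t]
\centering\small
\caption{M2M completion in general networks with known topology and unknown participants. The star's cost per record, $\rho(n,k)$, is defined in~\eqref{eq:rho}.}\label{tab:bounds}
\begin{tabular}{@{}lll@{}}
\toprule
Protocol & Completion bound & Source\\\midrule
Deterministic & $O(d\log^2n+k\log^3n/\log k)$ & \cite{XMW12}\\
Deterministic & $O(d+k\log(2n/k)+\log^{22}n)$ & Theorem~\ref{thm:main}\\
Deterministic & $O(d+k\,\rho(n,k)+\log^{22}n)$ & Theorem~\ref{thm:transfer}\\
Randomized, high probability & $O((d+k+\log^2n)\log k)$ & \cite{CKR09}\\
Randomized, probability $1-1/n$ & $O(d+k+\log^{22}n)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
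\end{table}

\section{Model and definitions}\label{sec:model}
The network is a connected undirected graph $G$ on the vertex set $[n]$, with $n\ge3$, and is known to every vertex. Put $\lambda=\ceil{\log_2n}$, and let $B(v,r)$ be the set of vertices within distance $r$ of $v$. Each participant starts with one record. There are between $2$ and $k\le n$ participants, at pairwise distance at most $d$.

Time is divided into commonly numbered slots, in each of which a vertex transmits or listens. A listener hears a packet if exactly one neighbor transmits. Otherwise it hears nothing, and cannot tell why. A packet may carry any number of records and any control information. Records travel only by being copied. Nonparticipants may transmit before hearing anything. A protocol \emph{completes} when each participant holds every record. Computation and preprocessing are free, and preprocessing sees only $G$.

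For $2\le d,k\le n-1$, let $T(n,d,k)$ be the least time such that every $n$-vertex network has a deterministic protocol completing within that time on all participant sets as above. Let $g(n,j)$ be the optimal worst-case deterministic time for the center of an $n$-vertex star to collect the records of an unknown set of at most $j$ leaves. The star's cost per record near $k$ is
\begin{equation}\label{eq:rho}
 \rho(n,k)=\max\{g(n,j)/j:\ k/\lambda^{15}\le j\le2k\},
\end{equation}
where $j$ ranges over positive integers. The center hears at most one leaf per slot, so $g(n,j)\ge\min\{j,n-1\}$ and $\rho(n,k)\ge1$.

\begin{proposition}\label{prop:lower}
We have $T(n,d,k)\ge\max\{d,g(n,k)-1\}$. For $2\le d,k\le n-1$, randomized protocols need $\Omega(d+k)$ slots in the worst case.
\end{proposition}
\begin{proof}
Two participants at distance $d$ on a path need $d$ slots. On a star with at least two participating leaves, every record must pass through the center, which takes at least one slot per record. Prefix an M2M protocol by one slot in which all participating leaves transmit. The center then also collects the record of a lone participant, so $g(n,k)\le T(n,d,k)+1$.
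\end{proof}

We handle unknown parameters by doubling, as in~\cite[Section~7]{Xin26}. A \emph{trial with budget $\tau$} is a protocol that is stopped after $O(\tau)$ slots. Run trials with budgets $\lambda^{22},2\lambda^{22},4\lambda^{22},\ldots$, resetting the working states between them and storing received records separately. If every budget $\tau\ge\tau_0$ suffices, completion takes $O(\tau_0+\lambda^{22})$ slots.

\section{Local primitives and pipelined gathering}\label{sec:local}
A \emph{region} is a set $U$ that induces a connected subgraph, is known to its members, and whose outside neighbors stay silent. Distances in a region are measured in $G[U]$. The next lemma combines the sampling of~\cite{BGI92} with the echo technique of~\cite{KP04}.

\begin{lemma}\label{lem:local}
A region of diameter at most $r$ supports the following deterministic operations.
\begin{enumerate}
\item \emph{Beep}, in $O(\lambda^2)$ slots. Some vertices raise flags, and every other vertex learns whether a neighbor did so.
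\item \emph{Broadcast}, in $O(r\lambda^2)$ slots. One vertex sends a message to all the others, which need not know the starting slot.
\item \emph{Poll}, in $O(r\lambda^3)$ slots. Some vertices hold messages with $O(\lambda)$-bit keys. All vertices learn one message with the largest key, or that there is none.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y\subseteq U$. Say that a subset of $Y$ \emph{suits} $v$ if it omits $v$ and contains exactly one neighbor of $v$. If $v$ has $a\ge1$ neighbors in $Y$ and $2a\le2^i<4a$, a random subset of density $2^{-i}$ suits $v$ with probability at least $a2^{-i}(1-2^{-i})^a\ge1/8$. Taking $O(\lambda)$ samples for each $i\le\lambda+2$ gives a list of $O(\lambda^2)$ subsets containing a suitable one for every such $v$.

For a beep, go through the list for $Y=U$. Flagged vertices always transmit $1$, and unflagged members of the current subset transmit $0$. In a slot that suits it, an unflagged vertex hears $0$ exactly when no neighbor is flagged. For a broadcast, use in turn the lists for the breadth-first layers of the source, and include the source and starting slot in the message. For a poll, note that $r$ beeps spread a flag through $U$. Break ties between keys by vertex names, find the largest key bit by bit, and let its holder broadcast.
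\end{proof}

The regions will come from a sparse cover in the sense of~\cite{AP90}.

\begin{lemma}\label{lem:cover}
There are $O(\lambda)$ classes of connected \emph{clusters}, each of induced diameter $O(\lambda)$, such that clusters in one class are disjoint and nonadjacent and every ball $B(v,5)$ lies in some cluster.
\end{lemma}
\begin{proof}
To build a class, let $G'=G$ and let $Y$ consist of the vertices whose balls are not yet covered. Write $B'$ for balls in $G'$. While $Y\ne\varnothing$, pick $v\in Y$ and a radius $r\le11\lambda$ with $|Y\cap B'(v,r+11)|\le2|Y\cap B'(v,r)|$. Make $B'(v,r+5)$ a cluster, remove $B'(v,r+11)$ from $Y$, and remove $B'(v,r+6)$ from $G'$. Each vertex still in $Y$ retains its whole ball in $G'$. The cluster covers the balls of at least half the vertices removed from $Y$. Hence $\lambda+1$ classes suffice.
\end{proof}

\begin{definition}
Given sets $F_1,\ldots,F_m\subseteq[n]$ and $Z_0\subseteq[n]$, put $Z_j=Z_{j-1}\setminus F_j$ if $|Z_{j-1}\cap F_j|=1$, and $Z_j=Z_{j-1}$ otherwise. The sequence \emph{resolves} $Z_0$ if $Z_m=\varnothing$.
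\end{definition}

The first assertion below is due to Koml\'os and Greenberg~\cite{KG85}.

\begin{lemma}\label{lem:resolve}
Let $1\le\kappa\le n$. Some sequence of length $O(\kappa\log(2n/\kappa))$ resolves all sets of size at most $\kappa$. Some random sequence of length $O(\kappa+\lambda^2)$, with independent memberships, resolves each fixed such set with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Use stages $r=\kappa,\lfloor\kappa/2\rfloor,\ldots,1$. Stage $r$ has $m_r\ge4er$ random sets of density $1/r$. While the number of unresolved names lies in $(r/2,r]$, each set resolves one with conditional probability at least $1/(2e)$. By the Chernoff bound, the stage fails to reduce a given set of size at most $r$ to size at most $r/2$ with probability at most $\exp(-m_r/(16e))$. There are at most $(en/r)^r$ such sets, so a suitable $m_r=O(r\log(2n/r))$ works for all of them. For one set, $m_r=O(r+\lambda)$ suffices. Sum over the stages.
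\end{proof}

On a star this gives $g(n,j)=O(j\lambda)$. Once a root is agreed, such a sequence also works over many hops without any feedback from the root.

\begin{lemma}\label{lem:lanes}
Let $z$ be a vertex of a region, and let $Z_0$ be a set of \emph{owners} within distance $D$ of $z$, each holding one packet. Suppose each owner knows $z$, $D$, the starting slot, and which of $F_1,\ldots,F_m$ contain it. If this sequence resolves $Z_0$, all packets can be delivered to $z$ in $6m+2D$ slots.
\end{lemma}
\begin{proof}
\emph{Protocol.} Fix a breadth-first tree rooted at $z$. Packets carry their owners' data in headers, and are initially pending at their owners. A step has two slots. \emph{Lane} $j$ visits layer $i$, for $1\le i\le D$, in step $3j+D-i$. In the first slot, each vertex of that layer sends to its parent its pending packets with owners in $F_j$, if it has any. A parent that hears its child stores these packets as pending and acknowledges them in the second slot. A child that hears the acknowledgment deletes them. The layers visited in one step are congruent modulo three, so different lanes do not interfere. Lost acknowledgments can create duplicates, but all copies of a packet lie on its owner's tree path.

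\emph{Delivery.} We prove by induction on $j$ that if $Z_{j-1}\cap F_j=\{s\}$, then the packet of $s$ reaches $z$ and is sent in no later lane. By the induction hypothesis, lane $j$ carries no other packet. It thus has at most one sender per layer, and all its transmissions and acknowledgments succeed. Just after lane $j$ visits layer $i$, that layer has no pending copy. A new copy could come only from layer $i+1$ in a later lane, so downward induction on $i$ shows that none arrives. Since a copy is deleted only after the parent has stored it, $z$ receives the packet.
\end{proof}

\section{Highways}\label{sec:highways}
To agree on a root, the participants need routes that do not depend on who they are. We construct paths that interfere little and still approximate all distances.

Two edges \emph{conflict} if they have endpoints at distance at most one. A family of paths has \emph{load} at most $q$ if every edge of $G$ conflicts with at most $q$ edges of the family, counted with multiplicity. We begin with routes to a fixed set. They play the role of the fast and slow edges in~\cite{GPX07}.

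\begin{lemma}\label{lem:fast}
Let $H\ne\varnothing$, and layer $G$ by distance from $H$. Each vertex outside $H$ can be given one move: a \emph{fast edge} to the previous layer, or a \emph{jump} to a vertex of its own layer at distance at most five. The following properties hold.
\begin{enumerate}
\item The moves lead from any $v$ to $H$ by $\dist(v,H)$ fast edges and at most $\lambda$ jumps.
\item Every edge conflicts with at most one fast edge leaving any given layer. The fast edges form disjoint paths of load at most five.
\end{enumerate}
\end{lemma}
\begin{proof}
Place a token on every vertex and process the layers outside $H$ from the deepest one. Scan a layer in nonincreasing order of the number of tokens that its vertices hold before the scan. If an already kept vertex of the layer lies within distance five of $v$, let $v$ jump to it with all its tokens. Otherwise keep $v$. After the scan, every kept vertex sends its tokens along a fast edge to a neighbor in the previous layer.

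A jump at least doubles the size of a token's pile, which proves the first property. If two fast edges leaving one layer conflicted with the same edge, their tails would be within distance five, which is impossible. In particular, no two fast edges have the same head. Only five layers can contribute conflicts with a given edge.
\end{proof}

Given a family of paths, called \emph{highways}, a \emph{segment} is a single edge of $G$ or a subpath of a highway, traversed in either direction.

\begin{theorem}\label{thm:highway}
For every integer $L\ge5\lambda$, there is a family of highways of load $O(\lambda^7)$ such that any two vertices at distance $\delta$ are joined by a walk of length $O(\delta+L\lambda^7)$ made of $O(\lambda(\delta/L+1))$ segments. The implicit constants are absolute.
\end{theorem}
\begin{proof}
\emph{Demands.} Fix an oriented shortest path for every pair of vertices. A \emph{demand} $x$ consists of one of these paths and one of its edges. There are at most $n^3$ demands. The \emph{location} $v_x$ is the first endpoint of the edge. Put
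\[
 r_i=10^iL,\qquad I=2\ceil{\log_2(3\lambda)},\qquad\text{so that } r_I=O(L\lambda^7).
\]
For each level $0\le i\le I$, cut every fixed path into consecutive \emph{pieces} of $r_i$ edges, allowing the last piece to be shorter. Pieces of different levels are nested. Let $J_i(x)$ be the level-$i$ piece containing the edge of $x$. A level-$i$ piece is \emph{served} if its ends are joined by a walk of length at most $10^4r_i$ with at most $30\lambda$ segments. A demand is served if one of its pieces is served.

It suffices to serve every demand. Indeed, for each edge of a fixed path of length $\delta$, take the served piece of highest level that contains it. These pieces partition the path, and all but the last have full length. There are at most $\delta/L+1$ of them, and their values $r_i$ sum to at most $\delta+r_I$. Concatenate their walks.

We add highways in rounds. Each round has load $O(\lambda^6)$ and serves at least half the remaining demands, so $3\lambda+1$ rounds prove the theorem.

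\emph{Choosing a level.} Let $X$ be the set of unserved demands at the start of a round. Let $\mu(Y)$ count the members of $X$ located in $Y$, and put $m_i(x)=\mu(B(v_x,10r_i))$ for $i\ge0$. Every $x\in X$ has a level $i\le I$ with
\begin{equation}\label{eq:growth}
 m_i(x)\,m_{i+3}(x)\le2\,m_{i+2}(x)^2 .
\end{equation}
Otherwise the numbers $s_i=\log_2(m_{i+1}(x)/m_i(x))\in[0,3\lambda]$ would satisfy $s_{i+2}>1+s_{i+1}+s_i$ for all $i\le I$. Then $s_2>1$ and $s_{i+2}>2s_i$ for $1\le i\le I$, so $s_{I+2}>3\lambda$, a contradiction.

Fix such a level for each $x$. Its \emph{type} is the triple $(i,j,\ell)$ with $2^j\le m_{i+2}(x)<2^{j+1}$ and $2^\ell\le m_i(x)<2^{\ell+1}$. There are at most $N=(I+1)(3\lambda+1)^2=O(\lambda^3)$ types. We treat each type separately, using the same measure $\mu$.

\emph{Hubs.} Fix a type and put $R=10r_{i+2}=1000r_i$. Among the locations of its demands, choose a maximal set $H$ of \emph{hubs} at pairwise distance greater than $2R$. Their radius-$R$ balls are disjoint and each has measure at least $2^j$. Hence $|H|\le|X|2^{-j}$. Add the fast paths of Lemma~\ref{lem:fast} for $H$ as highways.

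For a demand $x$ of this type, each end of $J_i(x)$ is within $2R+r_i$ of $H$. Its route to $H$ has length at most $2R+r_i+5\lambda\le2R+2r_i$ and uses at most $7\lambda$ segments. It therefore ends at a hub within $3R$ of $v_x$. Call the ordered pair of hubs reached from the two ends the \emph{signature} of $x$.

Fix a hub $a$ and a demand $x$ whose signature starts with $a$. Every signature $(a,a')$ has $\dist(a,a')\le6R$, so $B(a',R)\subseteq B(v_x,10R)$. By~\eqref{eq:growth}, the number of such $a'$ is at most $m_{i+3}(x)2^{-j}\le8\cdot2^{j-\ell}$. In total there are at most $8|X|2^{-\ell}$ signatures.

\emph{Connectors.} Scan the demands of the type. Select $y$ if no selected demand has its signature and fewer than $32N$ selected demands are located within distance $5r_i$ of $v_y$. For each selected $y$, add $J_i(y)$ as a highway.

If $x$ has the signature of a selected $y$, then $J_i(x)$ is served. Walk from its first end to the first hub, from there to the first end of $J_i(y)$, along $J_i(y)$, to the second hub, and on to the second end of $J_i(x)$. The length is at most $4(2R+2r_i)+r_i\le10^4r_i$, with at most $28\lambda+1$ segments.

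Any other demand of the type lies within $5r_i$ of at least $32N$ selected demands. A selected $y$ is this close to at most $m_i(y)<2^{\ell+1}$ members of $X$. Double counting bounds the number of these other demands by
\[
 \frac{8|X|2^{-\ell}\cdot2^{\ell+1}}{32N}=\frac{|X|}{2N}.
\]
Summing over the types leaves at most $|X|/2$ demands unserved.

\emph{Load.} Consider the selected demands of one type whose pieces have an edge in conflict with a given edge. Their locations are pairwise within $2r_i+3\le5r_i$. The selection rule, applied to the last of them, shows that there are at most $32N$. Each piece is a shortest path and so contributes at most five conflicts. With the fast paths, a type has load $O(N)$, and a round has load $O(N^2)=O(\lambda^6)$.
\end{proof}

\section{Flooding and multicasting}\label{sec:flood}
Giving conflicting highway edges separate slots would slow every hop by the load. We avoid this by sending one widely spaced pulse along each stretch of highway. The resulting schedule depends only on $G$.

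\begin{theorem}\label{thm:flood}
Suppose some vertices start with messages carrying $O(\lambda)$-bit keys, where equal keys imply equal messages. There is a deterministic protocol with the following guarantee. If $u$ starts with a message, then after $O(\dist(u,v)+\lambda^{22})$ slots, $v$ holds one of the initial messages whose key is at least that of $u$.
\end{theorem}
\begin{proof}
Every vertex retains the message with the largest key that it has seen. Let $q=\Theta(\lambda^7)$ be an integer load bound for Theorem~\ref{thm:highway}. Put $b=4q^2$ and apply that theorem with $L=5\lambda b$.

\emph{Frames.} Cut each highway, once in each direction, into directed \emph{blocks} of $b$ edges, allowing a shorter last block. Call their edges \emph{arcs}. An arc conflicts with at most $2q$ arcs, itself included. Give each block an independent uniform delay in $[b]$. The \emph{time} of its $i$th arc is that delay plus $i$.

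An arc is bad if six other conflicting arcs have the same time. Arcs of one block have different times, so these six lie in six distinct other blocks. An arc is thus bad with probability at most $(2q/b)^6=b^{-3}$. This event depends on at most $2q$ delays, each of which affects at most $2qb$ events. It is therefore independent of all but at most $b^2$ other events. Since $eb^{-3}(b^2+1)\le1$, the Lov\'asz local lemma gives delays with no bad arc.

The arcs of each time can now be split greedily into six conflict-free sets. Give each set one slot, in order of time, and let the tails transmit. Every such transmission reaches the head of its arc. This \emph{frame} lasts $12b$ slots and carries a key from any vertex of a block to all later vertices of the block, unless a larger key replaces it.

\emph{Exchanges.} After every frame, the classes of Lemma~\ref{lem:cover} take turns. Each cluster of the current class polls for its largest key. This takes $O(\lambda^5)=O(b)$ slots and carries keys across every edge of $G$ in the same sense.

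\emph{Time.} Follow the walk from $u$ to $v$ given by Theorem~\ref{thm:highway}, and put $\delta=\dist(u,v)$. A single edge needs one exchange. A highway subpath of $\ell$ edges needs at most $\ell/b+2$ frames. The total time is
\[
 O\bigl(\delta+L\lambda^7+b\lambda(\delta/L+1)\bigr)=O(\delta+\lambda^{22}).\qedhere
\]
\end{proof}

We call this protocol \emph{flooding}. It elects a leader among the participants in a time independent of their number.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, every network has a deterministic M2M protocol that completes in $O(d+k\log(2n/k)+\lambda^{22})$ slots. It also has a randomized protocol that completes in $O(d+k+\lambda^{22})$ slots with probability at least $1-1/n$. Neither protocol is given $d$ or $k$.
\end{theorem}
\begin{proof}
Consider a trial with budget $\tau\ge d$. The participants flood their names for $O(\tau)$ slots, after which they all know the largest one, $z$. They gather their records at $z$ by Lemma~\ref{lem:lanes} with $D=\tau$. Finally, $z$ floods the aggregate for $O(\tau)$ slots.

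The deterministic trial uses Lemma~\ref{lem:resolve} with the largest $\kappa\le n$ satisfying $\kappa\log_2(2n/\kappa)\le\tau$. It succeeds if $\tau\ge k\log_2(2n/k)$. The randomized trial uses $\kappa=\min\{\tau,n\}$, and each participant draws its own memberships. It succeeds with probability at least $1-1/n$ if $\tau\ge k$. Both trials last $O(\tau)$ slots, so doubling finishes the proof.
\end{proof}

By Proposition~\ref{prop:lower}, the randomized bound is optimal for $2\le d,k\le n-1$ with $d+k\ge\lambda^{22}$.

\section{Reduction to a star}\label{sec:star}
Lemma~\ref{lem:lanes} transfers only sequences fixed in advance. An optimal star protocol may be fully adaptive, so it has to be run where the contention occurs. Throughout this section, $\rho=\rho(n,k)$. The values $k$ and $\rho$ appear only in the analysis. A \emph{holder} is a vertex currently responsible for a packet.

\subsection{Capturing one neighborhood}
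\begin{lemma}\label{lem:capture}
In a region of diameter at most $r$, suppose all vertices know a vertex $p$ and a set $A$ of its neighbors, of which $c\le k$ are holders. All vertices can learn these holders and their packets, and that the operation has ended, in $O(\rho c+k/\lambda^{14}+r\lambda^2)$ slots.
\end{lemma}
\begin{proof}
We may assume $A\ne\varnothing$. Identify $A$ with some leaves of the $n$-vertex star and $p$ with its center. The holders act as participants, and $p$ simulates the missing leaves as nonparticipants.

One slot of the star takes three slots. In the first, the members of $A$ that should transmit do so. In the second, they transmit again together with a fixed $y\in A$. If $p$ heard nothing in the first slot, it hears $y$ in the second exactly when the first had no transmitter. Thus $p$ knows whether there were zero, one, or more real transmitters, and can compute what the center would hear. In the third slot it sends the center's transmission, if any.

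For $j=1,2,4,\ldots$, simulate an optimal protocol for at most $j$ participants for $g(n,j)$ slots. After each run, $p$ announces which holders it has collected, and they withdraw. One more simulated slot, in which all remaining holders transmit, tells $p$ whether to continue. When none remains, $p$ broadcasts the packets.

The process ends by the first $j\ge c$, so $j\le2k$ throughout. The runs with $j<k/\lambda^{15}$ take $O(k/\lambda^{14})$ slots in total, because $g(n,j)=O(j\lambda)$. The others take $O(\rho(c+1))$ slots, and $\rho=O(\lambda)$.
\end{proof}

We call this operation \emph{capturing} $p$. The captured packets are then known throughout the region, and their holders drop them.

\subsection{Gathering in a small region}
Capturing every receiver would be too slow. It would also be too slow to retest all contention after each capture. Instead, we maintain a commonly known set containing every receiver that may still be overloaded, and halve it in each round. The idea resembles the halving algorithm of online learning~\cite{Lit88}.

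\begin{lemma}\label{lem:region}
Let $U$ be a region of diameter $O(\lambda^4)$ with at most $k$ holders. Given a common budget $\tau\ge\max\{\lambda^{22},k\rho\}$, a prescribed vertex of $U$ can collect all packets deterministically in $O(\tau)$ slots.
\end{lemma}
\begin{proof}
Layer $U$ by distance from the prescribed vertex and process the layers from the deepest one. Call the vertices of the current layer \emph{senders} and those of the previous layer \emph{listeners}. The \emph{contention} of a listener is the number of its neighboring senders that are holders. A capture of a listener uses its neighboring senders as $A$. Every packet of the current layer will be captured or handed to exactly one listener, which merges it with its own. Thus there are never more than $k\le\tau$ holders. Put
\[
 \theta=4\ceil{\tau/\lambda^8},\qquad\epsilon=\theta/(8\tau).
\]

\emph{Testing contention.} Take $m=O(\theta\lambda)$ random sets of names, each of density $1/\theta$. One such set meets a given set of size $\theta$ with probability above $0.63$. It meets a given set of size at most $\theta/2$ with probability at most $0.5$. By Hoeffding's inequality and a union bound, we can fix the sets so that more than $0.56m$ of them meet each set of size at least $\theta$, and at most $0.56m$ meet each set of size at most $\theta/2$.

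In a \emph{test}, the holders among the senders in each fixed set beep in turn. A listener declares itself \emph{heavy} if it detects more than $0.56m$ beeps. A heavy listener has contention above $\theta/2$, and every other listener has contention below $\theta$. A test takes $O(\theta\lambda^3)$ slots.

\emph{Halving.} Let $P$ initially contain all listeners. We maintain that all vertices know $P$ and that each listener outside $P$ has contention below $\theta$. While $P\ne\varnothing$, perform the following round.
\begin{enumerate}
\item Choose $O(\lambda/\epsilon)$ members of $P$ whose neighborhoods contain every sender with at least $\epsilon|P|$ neighbors in $P$. A random sample shows that such a choice exists. It depends only on $G$, $U$ and $P$, so all vertices make the same one. Capture the chosen listeners one after another.
\item Run a test.
\item Let $Y$ be the set of holders captured so far in this step, initially empty. Poll for a heavy listener in $P$ with fewer than $\theta/4$ neighbors in $Y$. Capture it, and repeat until there is none.
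\item Replace $P$ by the set $P'$ of its members with at least $\theta/4$ neighbors in $Y$.
\end{enumerate}
Each capture in step~3 adds more than $\theta/4$ holders to $Y$, so there are at most $4\tau/\theta\le\lambda^8$ such captures. All heavy members of $P$ belong to $P'$, and $Y$ is commonly known. The invariant is therefore preserved.

The members of $Y$ survived step~1, so each has fewer than $\epsilon|P|$ neighbors in $P$. Counting edges between $Y$ and $P'$ gives
\[
 |P'|\,\theta/4\le|Y|\,\epsilon|P|\le\theta|P|/8 .
\]
Hence $|P'|\le|P|/2$. After at most $\lambda+1$ rounds, every listener has contention below $\theta$.

\emph{Clearing the layer.} Take a sequence of $O(\theta\lambda)$ sets resolving all sets of size at most $\theta$. For each set $F$ in turn, let $A'$ be the holders among the senders in $F$, and let them transmit. A listener that hears $u\in A'$ becomes a \emph{candidate} of $u$. It has no other neighbor in $A'$. Consequently it hears $u$ whenever $A'$ transmits, and its beeps are detected by no other member of $A'$.

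All members of $A'$ can now search their candidates' names in parallel. They announce the current prefix, and the candidates extending it by a one respond with a beep. In $O(\lambda^3)$ slots, each member that has a candidate finds the largest one and hands its packet to it.

Fix a listener, and let $Z_0$ be its neighboring holders among the senders when the sequence starts. By induction, those still holding packets after $j$ sets lie in $Z_j$. Indeed, if $Z_{j-1}\cap F_j=\{u\}$ and $u$ is still a holder, this listener becomes a candidate of $u$. Every sender has a neighboring listener, so the layer is emptied.

\emph{Time.} Tests and clearing take $O(\theta\lambda^4)$ slots per layer, and $O(\theta\lambda^8)=O(\tau)$ in total. There are $O(\lambda^9)$ captures per round, $O(\lambda)$ rounds per layer, and $O(\lambda^4)$ layers. This gives $O(\lambda^{14})$ captures and polls. No packet is captured twice, so the values $c$ in Lemma~\ref{lem:capture} sum to at most $k$. Captures and polls therefore take $O(\rho k+k+\lambda^{21})=O(\tau)$ slots.
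\end{proof}

\subsection{Confining contention to small regions}
It remains to handle large distances. Packets travel toward the root until they arrive or meet heavy contention. In the latter case they stop, and all places where this happens are treated together afterwards.

\begin{theorem}\label{thm:transfer}
In the model of Section~\ref{sec:model}, every network has a deterministic M2M protocol that is given neither $d$ nor $k$ and completes in
\[
 O\bigl(d+k\,\rho(n,k)+\lambda^{22}\bigr)
\]
slots for every set of at most $k$ participants of diameter at most $d$.
\end{theorem}
\begin{proof}
We describe a trial that succeeds when $\tau\ge\max\{d,k\rho,\lambda^{22}\}$. First elect a participant $z$ by flooding. Every packet will carry the name of $z$. Apply Lemma~\ref{lem:fast} with $H=\{z\}$, and put $\sigma=\ceil{\tau/\lambda}$ and $\kappa=\ceil{\tau/\lambda^3}$.

\emph{Moving and freezing.} Initially the participants other than $z$ are the holders. Packets that meet are merged, and $z$ absorbs those that reach it. Run $2\lambda+1$ phases, each with a fast part and a slow part.

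The fast part lasts $3\sigma$ slots. The three residue classes of layers modulo three take turns, and each holder in the current class sends its packet along its fast edge, if it has one. These edges do not conflict, by Lemma~\ref{lem:fast}. Each packet thus advances at least $\sigma$ edges, reaches $z$, or reaches a vertex whose move is a jump.

In the slow part, the classes of Lemma~\ref{lem:cover} take turns. Each cluster of the current class gathers copies of its holders' packets at a fixed center. It uses Lemma~\ref{lem:lanes} with a sequence resolving all sets of size at most $\kappa$. The center broadcasts what it received, and a poll determines whether any holder was missed.

If none was missed, every jump with both ends in the cluster is carried out: the holder drops its packet and the target adopts it. If one was missed, the cluster has more than $\kappa$ holders. All their packets are then \emph{frozen}, meaning that they are set aside where they are and take no further part in these phases. The center marks the cluster. It has learned $z$ from the poll.

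A slow part takes $O(\kappa\lambda^2+\lambda^5)=O(\sigma)$ slots, so all phases take $O(\tau)$. Both ends of every jump lie in a common cluster. In each phase, a record therefore advances $\sigma$ fast edges, jumps, reaches $z$, or freezes. Its route has at most $d\le\lambda\sigma$ fast edges and at most $\lambda$ jumps. At the end, every record is at $z$ or frozen.

\emph{Forming regions.} Each marking freezes more than $\kappa$ records that were not frozen before. Hence at most $k/\kappa\le\lambda^3$ clusters are marked. Packets never leave $B(z,d)$, so these clusters lie within distance $d+O(\lambda)$ of $z$. Their centers report them to $z$ by Lemma~\ref{lem:lanes}, and $z$ floods the list. Both steps take $O(\tau)$ slots.

Consider the components of the subgraph induced by the union of the marked clusters. There are at most $\lambda^3$ of them. They are pairwise nonadjacent, have diameter $O(\lambda^4)$, and contain all frozen packets. With all other vertices silent, each component is a region.

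\emph{Finishing.} Release the frozen packets and run Lemma~\ref{lem:region} in all components in parallel for $O(\tau)$ slots. The at most $\lambda^3$ collecting vertices deliver their aggregates to $z$ by Lemma~\ref{lem:lanes}. Then $z$ floods all records. The trial lasts $O(\tau)$ slots and uses neither $d$, $k$ nor $\rho$, so doubling proves the theorem.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $2\le d,k\le n-1$ and $d+k\ge\lambda^{22}$. Then
\[
 T(n,d,k)=\Omega(d+g(n,k))\qquad\text{and}\qquad T(n,d,k)=O(d+k\,\rho(n,k)).
\]
In particular, if $g(n,j)/j=O(g(n,k)/k)$ uniformly for $k/\lambda^{15}\le j\le2k$, then $T(n,d,k)=\Theta(d+g(n,k))$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:lower} and Theorem~\ref{thm:transfer}, using $\rho(n,k)\ge1$.
\end{proof}

We have not proved this regularity condition for $g$. Both classical estimates of the cost per record, $\log(2n/j)$ and $\log n/\log j$, satisfy it for $\lambda^{22}\le k\le n^{1-\Omega(1)}$. The upper bound does not need the condition. The simulation in Lemma~\ref{lem:capture} also runs any single-channel protocol with collision detection on a star, using three slots per step. Any improvement in deterministic conflict resolution across the window in~\eqref{eq:rho} thus carries over to M2M in every network.

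\section{Conclusion}
With known topology, unbounded packets and spontaneous transmissions, not knowing the participants costs a randomized protocol only a constant factor and an additive polylogarithmic term over $d+k$. A deterministic protocol pays in addition for identifying senders, at the rate per record of a single star with a comparable number of participants.

Three questions remain. The first is the exact deterministic complexity of the star. The second is the true size of the additive term, for which our exponent is only an upper bound. The third is whether the deterministic bounds survive when nonparticipants must stay silent until they hear a packet, since our beeps and polls rely on their help.

\end{document}
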